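# A Kaczmarz-Type Algorithm for Consistent Convex Systems, and Nonsmooth Convex Minimization with Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We first propose a randomized Kaczmarz-type algorithm for consistent systems of convex $G$-Lipschitz constraints in $\mathbb R^n$. It keeps two vectors, and each iteration uses one function value, one subgradient and $O(n)$ arithmetic operations. If a solution lies within a known distance $R$ of the initial guess, the expected residual after $k$ iterations is at most $80GR\sqrt n\,\ln(k+2)/k$. Ordinary Kaczmarz projections can leave a residual of order $1/\sqrt k$ even in the plane. For randomly sampled constraints and $k\ge n$, the new rate is optimal among all algorithms, up to the logarithm. Second, we show that a convex 1-Lipschitz function from the unit ball to $[-1,1]$, with unknown minimum, can be minimized to accuracy $\varepsilon$ with probability at least $3/4$ using $O(\sqrt n\,\varepsilon^{-1}\ln(n/\varepsilon))$ first-order oracle calls and $O(n\ln(n/\varepsilon))$ bits of memory between calls. For $\varepsilon=n^{-a}$ with fixed $a>1/2$, this memory has the least possible order, and the number of calls is polynomially smaller than the $\varepsilon^{-2}$ of the subgradient method.

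**Keywords.** Convergence rate; Greedy Kaczmarz algorithm; Limited memory; Nonsmooth convex optimization; Reflection.

## 1. Introduction

Consider the problem of finding $x\in\mathbb R^n$ such that

$$f(x,\xi)=0\quad\text{for almost every }\xi, \tag{1.1}$$

where $\xi$ is a random index and each $f(\cdot,\xi):\mathbb R^n\to[0,\infty)$ is convex. An *oracle call* at $y$ draws an independent copy of $\xi$ and returns $f(y,\xi)$ and a subgradient $g(y,\xi)$. The oracle is *deterministic* if $f$ and $g$ do not depend on $\xi$. Our assumptions are as follows.

**(A1)** The maps $f$ and $g$ are jointly measurable, and $\|g\|\le G$ for a known $G>0$.

**(A2)** A point $z$ and a number $R>0$ are given, and (1.1) has a solution $x^*$ with $\|x^*-z\|\le R$.

After deleting a null set, we have $f(x^*,\xi)=0$ for every $\xi$. We use this notation:

- $F(x)=\mathbb E_\xi f(x,\xi)$ is the residual, and $\mathscr S=\{x\mid F(x)=0\}$ is the solution set.
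- $B$ is the closed Euclidean unit ball of $\mathbb R^n$, and $v_n$ is its volume.
- $a_+=\max\{a,0\}$.
- For a matrix $A$ with nonzero rows $A_i$, $\lambda_{\min}$ is the least nonzero eigenvalue of $A^\top A$.

A consistent linear system $Ax=b$ takes the form (1.1) in two ways:

$$f(x,i)=\frac{|A_ix-b_i|}{\|A_i\|},\quad\text{with $i$ drawn with probability }\frac{\|A_i\|^2}{\|A\|_F^2}, \tag{1.2}$$

$$f(x)=\max_i\frac{|A_ix-b_i|}{\|A_i\|}. \tag{1.3}$$

Polyak's step $x\mapsto x-fg/\|g\|^2$ [15] gives the randomized Kaczmarz algorithm of Strohmer and Vershynin [17] for (1.2), and the greedy Kaczmarz (GK) algorithm for (1.3).

In 2022, He, Wang and Qin [7] proved that every GK step after the first multiplies the squared error by at most

$$1-\frac{\lambda_{\min}}{\|A\|_F^2-\min_i\|A_i\|^2}.$$

They obtained the same factor in expectation for a non-repeating randomized rule. Nutini et al. [13] had given the factor $1-\sigma^2$ for GK, where $\sigma$ is the best constant in $f(x)\ge\sigma\operatorname{dist}(x,\mathscr S)$ for (1.3). The resulting iteration counts are quadratic in a condition number. Their counterpart for the general problem (1.1) is the classical residual bound $O(GR/\sqrt k)$.

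For finite linear systems, momentum gives a square-root improvement [8]. For general nonsmooth functions, randomized smoothing [5] reduces the number of iterations, but its total number of oracle calls remains of order $\varepsilon^{-2}$. With a deterministic oracle, cutting-plane methods need only $O(n\ln(1/\varepsilon))$ calls [11], but they store at least of the order of $n^2$ numbers.

In 2019, Woodworth and Srebro [18] asked how the number of calls needed to minimize a Lipschitz convex function depends on the available memory. They showed that $\Omega(n\ln(1/\varepsilon))$ bits are necessary and that the subgradient method works with this order of memory. Later work gave the following results.

- Superlinear lower bounds on the number of calls, at high accuracy and with restricted memory, were proved in [4, 9].
- Blanchard, Zhang and Jaillet [2] improved on $\varepsilon^{-2}$ with optimal memory when $\varepsilon\le n^{-\Omega(n)}$.
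- Blanchard [1] proved that, for feasibility problems with only a separation oracle, the exponent 2 essentially cannot be improved with nearly linear memory at polynomially small accuracy.

We know of no earlier method for convex minimization that improves this exponent with optimal memory when $\varepsilon$ is polynomially small in $n$.

Our starting point is the identity used in [7] to motivate greedy selection: the squared lengths of the projection steps add up to the initial squared error. This identity also limits every selection rule, since $k$ projections can travel a distance of at most $R\sqrt k$. Reflections are not subject to this limit.

In this paper, we first combine randomly accepted reflections with averaging, and prove under (A1)–(A2) that

$$\mathbb E F(y^k)\le 80\,GR\,\frac{\sqrt n\,\ln(k+2)}{k}.$$

No smoothness is needed, and the number of constraints may be infinite. Second, for deterministic oracles, we remove the need to know the optimal value and pass to finitely many bits. This gives a randomized method with optimal memory that beats the subgradient method when $\varepsilon=n^{-a}$ and $a>1/2$. In particular, the barrier of [1] does not extend to minimization with function values and subgradients. Finally, we give a lower bound for sampled constraints that matches the rate above up to the logarithm when $k\ge n$.

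Several ingredients are known. Reflections for linear inequalities go back to Motzkin and Schoenberg [10], and Steinerberger [16] averaged random reflections for linear systems. Subgradients are evaluated at a running average in [12], and this is combined with a Polyak projection in [6]. Reflecting at a rate proportional to a directional derivative, so as to preserve a Gibbs measure, is the principle of the bouncy particle sampler [3, 14]. We apply that principle to the perspective of $F$ and obtain the rate from a volume comparison, without any mixing estimate.

## 2. Preliminaries

We need two elementary facts.

**Lemma 2.1.** *Let $\rho$ be an affine function on $\mathbb R^n$ with gradient $g\ne0$. For $\omega\ge0$, put $P_\omega x=x-\omega\rho(x)g/\|g\|^2$.*

(i) *We have $\rho(P_\omega x)=(1-\omega)\rho(x)$, and $P_\omega$ has Jacobian determinant $1-\omega$.*

(ii) *If $\rho(x^*)\le0\le\rho(x)$, then*

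$$\|P_\omega x-x^*\|^2\le\|x-x^*\|^2-\omega(2-\omega)\frac{\rho(x)^2}{\|g\|^2}.$$

*Proof.* The linear part of $P_\omega$ is $I-\omega gg^\top/\|g\|^2$, and (i) follows by direct computation. For (ii), expand the square and use $\langle g,x-x^*\rangle\ge\rho(x)$. □

**Lemma 2.2.** *Let $h:\mathbb R^n\to\mathbb R$ be convex, and let $\hat h(t,q)=t\,h(q/t)$ for $t>0$. Then $\hat h$ is convex. If $y=q/t$ and $g\in\partial h(y)$, then*

$$p=\big(h(y)-\langle g,y\rangle,\ g\big)\in\partial\hat h(t,q),$$

*and $\langle p,(1,x)\rangle=h(y)+\langle g,x-y\rangle$ for every $x$.*

*Proof.* For all $t'>0$ and $q'$,

$$\hat h(t',q')\ge t'\big(h(y)+\langle g,q'/t'-y\rangle\big)=\langle p,(t',q')\rangle,$$

with equality at $(t,q)$. Thus $\hat h$ is a supremum of linear functions and $p$ is a subgradient. The last identity is immediate. □

## 3. A Randomized Reflection Kaczmarz Algorithm

We begin with the idea. Regard the Kaczmarz iterate $x$ as the velocity of a particle whose position at time $t$ is $q=ty$, so that $y$ is a running average of the iterates. By Lemma 2.2, $tF(y)$ changes at the rate $\mathbb E_\xi\rho$, where $\rho$ is the value at $x$ of the constraint linearized at $y$.

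If $x$ is reflected at the rate $\rho_+/\theta$, the density $\exp(-tF(y)/\theta)$ is preserved. The accessible volume is only $t^{O(n)}$, so one expects $tF(y)\lesssim\theta n\ln t$. With one oracle call per unit time, this reflection rate is available only when $\rho\le\theta$. Larger values of $\rho$ are handled by a step that decreases the distance to $x^*$, which can happen only $O(G^2R^2/\theta^2)$ times. The two effects balance at $\theta=GR/\sqrt n$.

---

**Algorithm 3.1** Randomized Reflection Kaczmarz Algorithm

**Input:** $z$, $G$, $R$ and the number of iterations $\ell$

**Output:** $y^\ell$

**Step 0:** Set $\theta=GR/\sqrt n$ and $t_0=1$. Draw $x^0,y^0$ independently and uniformly from $z+RB$.

**for** $k=1,\dots,\ell$ **do**

**Step 1:** Draw an exponential random variable $\tau_k$ of mean 1, and set

$$t_k=t_{k-1}+\tau_k,\qquad y^k=\frac{t_{k-1}y^{k-1}+\tau_kx^{k-1}}{t_k}.$$

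**Step 2:** Call the oracle at $y^k$, and set

$$g^k=g(y^k,\xi_k),\qquad \rho_k=f(y^k,\xi_k)+\langle g^k,x^{k-1}-y^k\rangle.$$

**Step 3:** If $\rho_k>\theta$, let $\omega_k=3/2$. Otherwise let $\omega_k=2$ with probability $(\rho_k)_+/\theta$, and $\omega_k=0$ with the remaining probability. Set $x^k=x^{k-1}$ if $\omega_k=0$, and otherwise

$$x^k=x^{k-1}-\omega_k\frac{\rho_k}{\|g^k\|^2}\,g^k.$$

**endfor**

---

Every draw uses fresh randomness. If $g^k=0$, then $y^k$ minimizes $f(\cdot,\xi_k)$, so $\rho_k=0$ and $\omega_k=0$. Hence Step 3 is well defined. The iteration itself does not depend on $\ell$.

**Theorem 3.1.** *Under* (A1)–(A2), *Algorithm 3.1 satisfies*

$$\mathbb E F(y^\ell)\le 80\,GR\,\frac{\sqrt n\,\ln(\ell+2)}{\ell},\qquad\forall\,\ell\ge1. \tag{3.1}$$

*Proof.* Replacing $f(y,\xi)$ by $f(z+Ry,\xi)/(GR)$, we may assume that $z=0$, $G=R=1$ and $\theta=n^{-1/2}$. Fix $\ell$, and put $r_k=\sqrt n\,\rho_k$ and $L=\ln(\ell+2)>1$.

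*Part 1: pathwise estimates.* Let $\Omega=[1,\infty)\times\mathbb R^n\times\mathbb R^n$, with points $s=(t,q,x)$. Define

$$\Phi_\tau(t,q,x)=(t+\tau,\ q+\tau x,\ x).$$

The states before and after Step 3 are

$$s_k=(t_k,t_ky^k,x^{k-1}),\qquad s_k^+=(t_k,t_ky^k,x^k).$$

With $s_0^+=(1,y^0,x^0)$, Step 1 reads $s_k=\Phi_{\tau_k}s_{k-1}^+$.

The affine function $x\mapsto f(y^k,\xi_k)+\langle g^k,x-y^k\rangle$ is nonpositive at $x^*$. By Lemma 2.1(ii), Step 3 never increases $\|x-x^*\|^2$, and it decreases this quantity by at least $\frac34\rho_k^2$ when $r_k>1$.

Both $x^0$ and $y^0$ lie within distance 2 of $x^*$. Therefore all $x^k$ do, and so do the convex combinations $y^k$. In particular, all states belong to

$$D=\{(t,q,x)\in\Omega\mid \|x-x^*\|\le3,\ \|q-tx^*\|\le3t\}.$$

Summing the decreases gives $\sum_{k:\,r_k>1}\rho_k^2\le16/3\le6$. Since $r-1\le r^2/4$, we obtain

$$\#\{k\le\ell\mid r_k>1\}\le6n,\qquad \sum_{k=1}^\ell(r_k-1)_+\le\frac{3n}2. \tag{3.2}$$

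*Part 2: a weighted description of the iteration.* For $s=(t,q,x)\in\Omega$ and $y=q/t$, define

$$\Psi(s)=\sqrt n\,tF(y),\qquad r(s,\xi)=\sqrt n\,\big(f(y,\xi)+\langle g(y,\xi),x-y\rangle\big),$$

$$U(s)=\mathbb E_\xi(1-r(s,\xi))_+,\qquad V(s)=\mathbb E_\xi(r(s,\xi)-1)_+,\qquad w(s)=\frac1{2\ell t^2}.$$

The functions $U$ and $V$ are nonnegative and locally bounded, and $\mathbb E_\xi r=1+V-U$.

By Lemma 2.2, the function $\tau\mapsto\Psi(\Phi_\tau s)$ is convex and has the subgradient $\mathbb E_\xi r(\Phi_\tau s,\xi)$ at $\tau$. Its increments are integrals of this subgradient. Hence, for $\tau\ge0$,

$$e^{-\Psi(s)}\exp\Big(-\tau-\int_0^\tau V(\Phi_as)\,da\Big)=e^{-\Psi(\Phi_\tau s)}\exp\Big(-\int_0^\tau U(\Phi_as)\,da\Big). \tag{3.3}$$

For measurable $\varphi:\Omega\to[0,\infty]$, put

$$\mathcal T\varphi(s)=\int_0^\infty\exp\Big(-\tau-\int_0^\tau V(\Phi_as)\,da\Big)\varphi(\Phi_\tau s)\,d\tau,$$

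$$\mathcal C\varphi(s)=\mathbb E\Big[\big(\mathbf 1_{\{r\le1\}}+w(s)\mathbf 1_{\{r>1\}}\big)\varphi(s^+)\Big].$$

Here $r=r(s,\xi)$, and $s^+$ is the random result of Steps 2 and 3 applied to $s$ with the same $\xi$. Introduce the weights

$$I_k=\int_0^{\tau_k}V(\Phi_as_{k-1}^+)\,da,\qquad W=\exp\Big(-\sum_{k=1}^\ell I_k\Big)\prod_{k<\ell:\ r_k>1}w(s_k).$$

The Markov property gives

$$\mathbb E\big[W\varphi(s_\ell)\big]=\mathbb E\big[\mathcal T(\mathcal C\mathcal T)^{\ell-1}\varphi(s_0^+)\big]. \tag{3.4}$$

*Part 3: an almost invariant measure.* Let $d\nu=e^{-\Psi(s)}ds$, where $ds$ is Lebesgue measure on $\Omega$. All integrands in this part are nonnegative, so Tonelli's theorem applies. We first show that

$$\int\mathcal C\varphi\,d\nu\le\int(U+2w)\varphi\,d\nu. \tag{3.5}$$

Fix $t,q,\xi$ and integrate over $x$. Both $\Psi$ and $w$ are independent of $x$, while $r$ is affine in $x$. Suppose that $g(y,\xi)\ne0$. By Lemma 2.1(i), the three outcomes of Step 3 contribute

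$$\begin{aligned}
\omega=0:&\qquad \int_{r\le0}\varphi\,dx+\int_{0<r\le1}(1-r)\varphi\,dx,\\
\omega=2:&\qquad \int_{0<r\le1}r\,\varphi(t,q,P_2x)\,dx=\int_{-1\le r<0}(-r)\varphi\,dx,\\
\omega=\tfrac32:&\qquad w\int_{r>1}\varphi(t,q,P_{3/2}x)\,dx=2w\int_{r<-1/2}\varphi\,dx.
\end{aligned}$$

Their sum is at most $\int\big((1-r)_++2w\big)\varphi\,dx$. If $g(y,\xi)=0$, then $r\equiv0$ and $s^+=s$, so the same bound holds. Multiplying by $e^{-\Psi}$ and integrating over $t,q,\xi$ proves (3.5).

Next, $\Phi_\tau$ maps $\Omega$ bijectively onto $\{t\ge1+\tau\}$ and preserves Lebesgue measure. Using (3.3) and then taking $\Phi_\tau s$ as the new variable, we find

$$\int(U+2w)\,\mathcal T\varphi\,d\nu=\int\varphi(s)\left[\int_0^{t-1}(U+2w)(\Phi_{-\tau}s)\,e^{-\int_0^\tau U(\Phi_{-a}s)\,da}\,d\tau\right]d\nu(s).$$

In the bracket, the term containing $U$ equals $1-\exp\big(-\int_0^{t-1}U(\Phi_{-a}s)\,da\big)\le1$. The term containing $2w$ is at most $\int_1^\infty(\ell u^2)^{-1}du=1/\ell$. Applying (3.5) to $\mathcal T\varphi$, we conclude that

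$$\int\mathcal C\mathcal T\varphi\,d\nu\le\Big(1+\frac1\ell\Big)\int\varphi\,d\nu. \tag{3.6}$$

For the initial state, $\Psi(s_0^+)\le2\sqrt n$, and the density of $(y^0,x^0)$ is at most $v_n^{-2}$. The map $(\tau,q,x)\mapsto\Phi_\tau(1,q,x)$ is a measure-preserving bijection from $[0,\infty)\times\mathbb R^{2n}$ onto $\Omega$. Thus (3.3) and $U\ge0$ give

$$\mathbb E\,\mathcal T\varphi(s_0^+)\le v_n^{-2}e^{2\sqrt n}\int\varphi\,d\nu.$$

Combining this with (3.4) and (3.6), we obtain

$$\mathbb E\big[W\varphi(s_\ell)\big]\le v_n^{-2}e^{2\sqrt n+1}\int\varphi\,d\nu. \tag{3.7}$$

*Part 4: comparison of volumes.* Take $\varphi=e^{\Psi}t^{-n-2}\mathbf 1_D$. Then

$$\int\varphi\,d\nu=\int_1^\infty t^{-n-2}\,(3t)^nv_n\cdot3^nv_n\,dt=9^nv_n^2.$$

Since $s_\ell\in D$, inequality (3.7) becomes

$$\mathbb E\big[We^{\Psi(s_\ell)}t_\ell^{-n-2}\big]\le9^ne^{2\sqrt n+1}. \tag{3.8}$$

Because $\tau_k$ is exponential with mean 1,

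$$\mathbb E[I_k\mid s_{k-1}^+]=\int_0^\infty e^{-a}V(\Phi_as_{k-1}^+)\,da=\mathbb E[V(s_k)\mid s_{k-1}^+]. \tag{3.9}$$

Also $\mathbb EV(s_k)=\mathbb E(r_k-1)_+$. Hence $\sum_k\mathbb EI_k\le3n/2$ by (3.2).

Put $t_*=2+\sum_{k=1}^\ell\tau_k$. Then $t_k\le t_*$ for all $k$, and $\mathbb E\ln t_*\le L$. By (3.2),

$$0\le-\ln W\le\sum_{k=1}^\ell I_k+6n\ln(2\ell t_*^2).$$

Moreover $0\le\Psi(s_\ell)\le3\sqrt n\,t_*$, so the logarithm of the random variable in (3.8) is integrable. Jensen's inequality yields

$$\begin{aligned}
\mathbb E\Psi(s_\ell)&\le n\ln9+2\sqrt n+1+(n+2)L+6n(\ln2+3L)+\sum_{k=1}^\ell\mathbb EI_k\\
&\le9.5\,n+21\,nL+\sum_{k=1}^\ell\mathbb EI_k.
\end{aligned}\tag{3.10}$$

Therefore $\mathbb E\Psi(s_\ell)\le32nL$.

Finally, $F(y^\ell)\le3$ and $t_\ell\ge\sum_k\tau_k$. Chebyshev's inequality gives $\mathbb P(t_\ell<\ell/2)\le4/\ell$. Consequently,

$$\mathbb EF(y^\ell)\le\frac{2\,\mathbb E\Psi(s_\ell)}{\ell\sqrt n}+\frac{12}\ell. \tag{3.11}$$

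The right-hand side is at most $76\sqrt n\,L/\ell$, which proves (3.1). □

Under an error bound, restarting gives linear convergence.

**Corollary 3.2.** *Assume* (A1)–(A2) *with a deterministic oracle. Suppose that $F(x)\ge\sigma\operatorname{dist}(x,\mathscr S)$ for all $x$, with a known $\sigma\in(0,G]$, and put $\kappa=G/\sigma$. For $0<\varepsilon\le1/2$, restarts of Algorithm 3.1 find a point within distance $\varepsilon R$ of $\mathscr S$ after an expected number*

$$O\big(\sqrt n\,\kappa\,\ln(2n\kappa)\,\ln(1/\varepsilon)\big)$$

*of oracle calls, while storing $O(n)$ real numbers.*

*Proof.* Choose $\ell=O(\sqrt n\,\kappa\ln(2n\kappa))$ so that the right-hand side of (3.1) is at most $\sigma R/4$. By Markov's inequality, $F(y^\ell)\le\sigma R/2$ with probability at least $1/2$. The last oracle call reveals whether this happened.

If it did, then $\operatorname{dist}(y^\ell,\mathscr S)\le R/2$, and we replace $(z,R)$ by $(y^\ell,R/2)$. Otherwise we repeat the run. Each halving takes at most $2\ell$ calls in expectation. □

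**Remark 3.3.** For (1.3), an oracle call is exactly one greedy row selection. Here $G=1$, and the best $\sigma$ is at least $\sqrt{\lambda_{\min}}/\|A\|_F$. The GK bound of $O(\sigma^{-2})$ selections per halving is replaced by $O(\sqrt n\,\sigma^{-1}\ln(2n/\sigma))$, which is smaller when $1/\sigma$ is large compared with $\sqrt n\ln(2n)$. The corollary also applies to $F(x)=\max_i\operatorname{dist}(x,C_i)$ for any family of closed convex sets with a common point, provided the maximum is attained and the error bound holds.

## 4. Convex Minimization with Linear Memory

We now minimize a convex function $h:B\to[-1,1]$ whose minimum $h^*$ is unknown. At $u\in B$, the oracle returns $h(u)$ and a subgradient $g_u$ with $\|g_u\|\le1$, depending measurably on $u$.

Memory is counted between oracle calls, as in [9, 18]. An *$M$-bit algorithm* works in rounds. Within a round it may use fresh random numbers, scratch space and one oracle call. Only $M$ bits pass to the next round, and the output is determined by the final $M$ bits.

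First we discretize Algorithm 3.1 for $z=0$ and $G=R=1$. Partition $\Omega$ into a grid of half-open cubes of diameter

$$\eta=\frac1{20\,\ell\sqrt n}.$$

The *rounded algorithm* records, after Step 1, only the cube containing $(t_k,t_ky^k,x^{k-1})$. Before Step 2, it replaces this triple by a uniform random point of the cube. We let $s_k$, $t_k$ and $y^k$ refer to the values after this replacement.

**Lemma 4.1.** *Assume* (A1)–(A2) *with $z=0$ and $G=R=1$. All states of the rounded algorithm lie in $D$ and have first coordinate at most $t_*=2+\sum_{k\le\ell}\tau_k$. Moreover,*

$$\mathbb EF(y^\ell)\le\frac{90\sqrt n\,\ln(\ell+2)}{\ell}.$$

*Proof.* The replacement affects the proof of Theorem 3.1 in three places.

*(a) The pathwise estimates.* Suppose that $\|x-x^*\|\le\beta$ and $\|q-tx^*\|\le\beta t$, where $\beta\le3$. Both inequalities are preserved by $\Phi_\tau$ for $\tau\ge0$ and by Step 3. Every point $(t',q',x')$ of the same cube satisfies $\|x'-x^*\|\le\beta+\eta$ and

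$$\|q'-t'x^*\|\le\beta t+2\eta\le(\beta+5\eta)t'.$$

Initially $\beta=2$, and $2+5\ell\eta<3$. Thus every recorded cube is contained in $D$.

Each replacement raises $\|x-x^*\|^2$ by at most $6\eta$. Hence

$$\sum_{k:\,r_k>1}\rho_k^2\le\tfrac43(4+6\ell\eta)\le6,$$

and (3.2) remains valid. The replacements change $t$ by at most $\ell\eta<1$ in total. So $t\le t_*$ throughout, and $t_\ell\ge\sum_k\tau_k$.

*(b) The measure estimate.* For $s\in D$, we have $f(y,\xi)\le3$ and $\|y\|\le4$. The subgradient $p(s,\xi)$ supplied by Lemma 2.2 therefore has norm at most 8. It follows that $\Psi$ varies by at most $8\eta\sqrt n\le1/\ell$ on each cube contained in $D$.

Let $\mathcal Q\varphi(s)$ be the average of $\varphi$ over the cube of $s$ if that cube is contained in $D$, and let it be zero otherwise. Then

$$\int\mathcal Q\varphi\,d\nu\le e^{1/\ell}\int\varphi\,d\nu.$$

By (a), identity (3.4) holds with each $\mathcal T$ replaced by $\mathcal T\mathcal Q$. Thus (3.7) and (3.8) acquire a factor $e$, and the right-hand side of (3.10) increases by 1.

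*(c) The estimate of $I_k$.* The second equality in (3.9) needs a substitute, since $V$ may be discontinuous. Suppose that $\tau_k\ge1$, and write

$$s=\Phi_{\tau_k-1}s_{k-1}^+=(t,q,x)\in D,\qquad s_k=(t',q',x').$$

Then $(t',q')-(t,q)=(1,x)+d$ with $\|d\|\le\eta$, and $\|x'-x\|\le\eta$. For any $\xi$, put $p=p(s,\xi)$ and $p'=p(s_k,\xi)$. Monotonicity of subgradients gives

$$\langle p'-p,(1,x)\rangle\ge-\langle p'-p,d\rangle\ge-16\eta.$$

Replacing $x$ by $x'$ changes $\langle p',(1,x)\rangle$ by at most $\eta$. Therefore $r(s_k,\xi)\ge r(s,\xi)-17\eta\sqrt n$, and so $V(s)\le V(s_k)+1/\ell$.

Conditioned on $\tau_k\ge1$, an event of probability $1/e$, the variable $\tau_k-1$ is again exponential with mean 1 and independent of $s_{k-1}^+$. The first equality in (3.9) now yields

$$\mathbb EI_k=\mathbb E\big[V(\Phi_{\tau_k-1}s_{k-1}^+)\mid\tau_k\ge1\big]\le e\,\mathbb EV(s_k)+\frac1\ell.$$

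By (3.2), $\sum_k\mathbb EI_k\le3en/2+1$.

With these changes, (3.10) gives $\mathbb E\Psi(s_\ell)\le37nL$, and (3.11) gives $\mathbb EF(y^\ell)\le86\sqrt n\,L/\ell$. □

**Theorem 4.2.** *Let $n\ge1$ and $0<\varepsilon\le1/2$. There is a randomized $O(n\ln(n/\varepsilon))$-bit algorithm that makes*

$$O\!\left(\frac{\sqrt n}{\varepsilon}\,\ln\frac n\varepsilon\right)$$

*oracle calls and, for every $h$ and oracle as above, returns $u\in B$ with $h(u)\le h^*+\varepsilon$ with probability at least $3/4$. The implied constants are absolute.*

*Proof. Part 1: reduction to* (1.1). Fix a level $c\in[-1,1]$. For $y\in\mathbb R^n$, put

$$\gamma(y)=\max\{1,\|y\|\},\qquad \pi(y)=\frac{y}{\gamma(y)},\qquad H(y)=\gamma(y)\big(h(\pi(y))-c+3\big)-3.$$

For $u\in B$, put

$$H_u(y)=\langle g_u,y\rangle+\gamma(y)\big(h(u)-\langle g_u,u\rangle-c+3\big)-3.$$

The coefficient of $\gamma(y)$ lies in $[0,6]$, so $H_u$ is convex and 7-Lipschitz. The subgradient inequality for $h$ gives $H_u(y)\le H(y)$, with equality for $u=\pi(y)$. Hence $H=\sup_uH_u$ is convex and 7-Lipschitz. One call at $\pi(y)$ supplies $H(y)$ and a subgradient of $H_{\pi(y)}$ at $y$, which is also a subgradient of $H$.

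Furthermore, $H=h-c$ on $B$, and $H(y)\ge h(\pi(y))-c$ everywhere. If $c\ge h^*$, the function $f=H_+/7$ therefore satisfies (A1)–(A2) with $z=0$ and $G=R=1$.

*Part 2: testing a level.* Given $\alpha\in(0,1)$, choose $\ell=O(\sqrt n\,\alpha^{-1}\ln(2n/\alpha))$ such that

$$\frac{630\sqrt n\,\ln(\ell+2)}{\ell}\le\frac\alpha4.$$

The procedure $\mathrm{Test}(c,\alpha)$ runs the rounded algorithm on $f$ for $\ell$ iterations. It aborts if Step 3 is undefined, or if the state leaves the region

$$t\le4(\ell+2),\qquad\|x\|\le4,\qquad\|q\|\le4t. \tag{4.1}$$

It succeeds if it does not abort and the last call shows that $h(\pi(y^\ell))\le c+\alpha$. Thus a success always produces a point with value at most $c+\alpha$.

Suppose that $c\ge h^*$. By Lemma 4.1, an abort requires $t_*>4(\ell+2)$, which has probability at most $1/4$. For the run without aborts, the same lemma gives $\mathbb P(7f(y^\ell)>\alpha)\le1/4$. Hence the test succeeds with probability at least $1/2$.

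One round consists of drawing a point from the recorded cube, performing Steps 2 and 3, performing the next Step 1, and recording the new cube. A cube meeting (4.1) is specified by $O(n\ln(2n\ell))$ bits.

*Part 3: searching for the level.* Put $d_j=2(2/3)^j$, and let $J$ be the least integer with $d_J\le\varepsilon/2$. Start with $c_0=-1$ and $u_0=0$. For $j=0,\dots,J-1$, run $\mathrm{Test}(c_j+d_j/3,\ d_j/3)$ independently $J-j+2$ times.

- If some run succeeds, let $u_{j+1}$ be its point and set $c_{j+1}=c_j$.
- Otherwise set $u_{j+1}=u_j$ and $c_{j+1}=c_j+d_j/3$.

The intervals $[c_j,c_j+d_j]$ are nested in $[-1,1]$, and $h(u_j)\le c_j+d_j$ for all $j$. The inequality $c_j\le h^*$ can be lost only if all runs at a level above $h^*$ fail. This has probability at most

$$\sum_{j=0}^{J-1}2^{-(J-j+2)}\le\frac14.$$

Outside this event, $h(u_J)\le h^*+\varepsilon/2$.

The points $u_j$ are needed only for the output. We store the current one with its coordinates truncated toward zero to multiples of $\varepsilon/(2\sqrt n)$. The stored point lies in $B$, and its value differs from $h(u_j)$ by at most $\varepsilon/2$. This point, the current cube, the counters and the at most $J$ bits that determine $c_j$ occupy $O(n\ln(n/\varepsilon))$ bits.

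Since $d_J>\varepsilon/3$, the total number of calls is at most

$$O\Big(\frac{\sqrt n}\varepsilon\ln\frac n\varepsilon\Big)\sum_{i=1}^{J}(i+2)\Big(\frac23\Big)^i=O\Big(\frac{\sqrt n}\varepsilon\ln\frac n\varepsilon\Big).\qquad\square$$

**Remark 4.3.** For $\varepsilon\le n^{-1/2}$, the memory in Theorem 4.2 is $O(n\ln(1/\varepsilon))$, the optimal order [18]. For $\varepsilon=n^{-a}$ with fixed $a>1/2$, the algorithm makes $O(n^{a+1/2}\ln n)$ calls, compared with $n^{2a}$ for the subgradient method. For $\varepsilon\ge n^{-1/2}$, the theorem gives no improvement.

## 5. Lower Bounds

The following standard argument with rarely observed coordinates shows that only the logarithm and the constant in Theorem 3.1 can be improved when $k\ge n$.

**Proposition 5.1.** *Let $k\ge n$. For every algorithm that makes at most $k$ oracle calls, with any amount of memory and randomness, there is a problem* (1.1) *with sampled constraints, satisfying* (A1)–(A2) *with $z=0$ and $G=R=1$, on which its output $\hat y$ obeys*

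$$\mathbb EF(\hat y)\ge\frac{\sqrt n}{4k}.$$

*Proof.* Draw $x^*$ uniformly from $\{\pm n^{-1/2}\}^n$. Let $\xi$ take each of the values $1,\dots,n$ with probability $1/(2k)$, and the value 0 otherwise. Put $f(x,0)=0$ and $f(x,i)=|x_i-x_i^*|$.

A given index $i\ge1$ is absent from $\xi_1,\dots,\xi_k$ with probability $(1-1/(2k))^k\ge1/2$. Conditioned on this event, $\hat y$ is independent of $x_i^*$, so the conditional mean of $|\hat y_i-x_i^*|$ is at least $n^{-1/2}$. Averaged over $x^*$,

$$\mathbb EF(\hat y)\ge n\cdot\frac1{2k}\cdot\frac12\cdot\frac1{\sqrt n}.$$

Some value of $x^*$ attains at least this average. □

The next example shows that row selection and averaging alone cannot give (3.1).

**Example 5.2.** Fix $k\ge1$, and let $\sin\alpha=1/(2\sqrt k)$ with $0<\alpha\le\pi/6$. Consider $Ax=0$ in $\mathbb R^2$ with rows $(\sin\alpha,\pm\cos\alpha)$, starting from $(1,0)$.

The first projection gives a point with first coordinate $\cos^2\alpha$. Each later projection multiplies that coordinate by 1 or by $\cos2\alpha$. During the first $k$ projections, in any order, the coordinate is therefore at least $(1-1/(2k))^k\ge1/2$. For both (1.2) and (1.3), we have $F(y)\ge|y_1|\sin\alpha$. Hence every convex combination $y$ of these iterates satisfies

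$$F(y)\ge\frac1{4\sqrt k}.$$

On the same system, Theorem 3.1 gives $\mathbb EF(y^k)=O(\ln(k+2)/k)$.

## 6. Concluding Remark

Randomly accepted reflections give a two-vector Kaczmarz-type algorithm with expected residual $O(GR\sqrt n\,\ln(k+2)/k)$ on consistent Lipschitz convex systems. For sampled constraints and $k\ge n$, this is optimal up to the logarithm. For deterministic first-order oracles, it yields a randomized method with optimal memory that is polynomially faster than the subgradient method when $\varepsilon=n^{-a}$ and $a>1/2$.

Proposition 5.1 does not apply to deterministic oracles, and we do not know whether the dependence on $1/\varepsilon$ in Theorem 4.2 can be reduced with the same memory. The constants have not been optimized, and we make no claim about numerical performance.
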